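# Uniqueness of Ordinal Embedding on Connected Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding of a point set is a configuration whose distances come in the same order. It is known to be asymptotically unique, up to a similarity, when the points fill a region of full dimension. We treat points that fill an arbitrary compact connected set, such as a curve, a manifold of any codimension or a fractal, and we allow embeddings into any finite dimension. Under a weak non-degeneracy condition, uniqueness can fail for only two reasons: the set is an arc of a helix, or it satisfies an algebraic equation of a special form that generalizes the equation of a sphere. For sets that are reduced at infinity we obtain a necessary and sufficient criterion. Among non-degenerate sets in the plane, the only exceptions are the subsets of lines and circles.

**Keywords:** non-metric multidimensional scaling, isotonic mapping, horseshoe effect, rigidity

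## 1. Introduction

Suppose that points $x_1,\dots,x_n\in\mathbb R^d$ are hidden and we are told only how their distances compare. An ordinal embedding is a configuration $y_1,\dots,y_n\in\mathbb R^D$ with
$$\|x_i-x_j\|<\|x_k-x_l\|\ \Rightarrow\ \|y_i-y_j\|<\|y_k-y_l\|.$$
Finding one is the task of non-metric multidimensional scaling (Shepard, 1962; Kruskal, 1964). The shape of the output is meaningful only if the comparisons determine it.

Shepard (1966) argued that they do when $n$ is large. Kleindessner and von Luxburg (2014) proved this for $D=d$ and points that fill a ball or a suitable union of balls. Arias-Castro (2017) treated connected open domains, triple comparisons and error rates, and Ellenberg and Jain (2019) found nearly sharp rates on the line. Arias-Castro et al. (2023) need only that the points are dense in some open set. Coda and Arias-Castro (2026) handle open subsets of a sphere that are embedded into that sphere. Le Gouic (2015) recovers geodesic metrics from their order, but a subset of Euclidean space is geodesic only if it is convex.

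In these embedding results the data fill an open part of a space of the embedding dimension. The proofs use this room to place auxiliary points, such as midpoints and vertices of cross-polytopes. Yet data are commonly believed to lie on a set of low dimension, and the embedding dimension is a guess. Uniqueness can then fail. A segment has the same order of distances as a semicircle, which is one source of the horseshoes seen in practice (Kendall, 1971). More generally, it can be bent into the screw lines of von Neumann and Schoenberg (1941). On the unit sphere, the map $x\mapsto x\otimes x\otimes x$ preserves the order of distances (compare Schoenberg, 1942).

Our main result is that these two phenomena, suitably extended, are essentially the only ones. We assume no smoothness and no relation between the dimension of the data, the ambient dimension and the embedding dimension. The extension is needed: we construct ambiguous sets that lie neither on a helix nor on a sphere.

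The proof studies the Shepard diagram, the plot of embedded against original distances. If its initial part is transcendental, the set is a helix. If it is algebraic and not straight, positivity of the Euclidean norm restricts the complex points at infinity of the set. Helices are also the exceptional curves for the distinct distances problem (Charalambides, 2014). Our way of recognizing them, through a ratio of partial derivatives that factors, is familiar from work following Elekes and Rónyai (2000).

## 2. Setup, definitions and notation

A *continuum* is a compact connected set with more than one point.

**Definition 1 (Isotonic functions and uniqueness)** *A function $f$ from a subset of $\mathbb R^d$ to $\mathbb R^D$ is* isotonic *if*
$$\|x-y\|<\|z-w\|\ \Rightarrow\ \|f(x)-f(y)\|<\|f(z)-f(w)\|.$$
*It is* monotone *if this holds with $\le$ on the right, and a* similarity *if it multiplies all distances by one positive constant.*

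*Ordinal embedding is* unique on *a continuum $K\subseteq\mathbb R^d$ if the following holds for all $D\ge d$. For every dense sequence $(x_n)$ in $K$ and all uniformly bounded isotonic functions $\varphi_n:\{x_1,\dots,x_n\}\to\mathbb R^D$, there are similarities $S_n:\mathbb R^d\to\mathbb R^D$ with*
$$\max_{i\le n}\|\varphi_n(x_i)-S_n(x_i)\|\to0. \tag{1}$$

For $D=d$, this is the conclusion of Kleindessner and von Luxburg (2014).

**Definition 2 (Exceptional sets)** *Let $K\subseteq\mathbb R^d$ be a continuum.*

1. *A* helix *is a non-constant curve $\gamma$ with $\gamma''=A\gamma'$ for a skew-symmetric matrix $A$. The set $K$ is a* horseshoe *if $K=\gamma([0,\ell])$ for a helix such that $\|\gamma(t)-\gamma(0)\|$ is strictly increasing on $[0,\ell]$.*

2. *$K$ is* spherical at infinity *if there are $n\ge1$ and polynomials $P_j$ with*
$$\|x\|^{2n}=\sum_{j=0}^{n-1}\|x\|^{2j}P_j(x)\quad\text{on }K,\qquad \deg P_j\le n-j. \tag{2}$$
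*It is* strongly spherical at infinity *if there is $m\ge0$ such that, for each polynomial $P$ of degree at most $m$, the function $\|x\|^2P(x)$ agrees on $K$ with a polynomial of degree at most $m+1$.*

3. *A point $y\in K$ is a* pivot *if $\|x-y\|$ is constant for $x$ in some non-empty relatively open subset of $K$.*

Lines and circles are helices. For $n=1$ and $m=0$, both conditions in item 2 say that $K$ lies on a sphere. The real solutions of (2) always form a bounded set.

The *leading form* of a polynomial is its homogeneous part of top degree. The leading forms of the polynomials vanishing on $K$ generate an ideal. We call $K$ *reduced at infinity* if this ideal agrees with its radical in all large degrees. This holds if $K$ lies in no algebraic hypersurface. It also holds if the complex projective closure of $K$ meets the hyperplane at infinity only at smooth points, and transversally.

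Zariski closures are taken over $\mathbb C$. On complex vectors, $\langle\cdot,\cdot\rangle$ is the bilinear extension of the inner product, $Q(z)=\langle z,z\rangle$, and $\|z\|$ is the Hermitian norm. We use three classical facts.

- **(F1)** Let $U$ be an open subset of a continuum $K$. Every point of $U$, and every proper subcontinuum of $K$ in $U$, is strictly contained in a continuum in $U$. If $U\ne K$, the closure of each component of $U$ meets $K\setminus U$ (Nadler, 1992, Chapter V).
- **(F2)** An upper semicontinuous map from a compact metric space to the non-empty compact subsets of a sphere is continuous at a dense set of points (Fort, 1951).
- **(F3)** A regular function without zeros on a product of two irreducible varieties has the form $\alpha(x)\beta(y)$ (Rosenlicht, 1961).

## 3. Main results

We begin with functions defined on all of $K$.

**Theorem 3 (Monotone on a continuum implies similarity, with three exceptions)** *Let $K\subseteq\mathbb R^d$ be a continuum and let $f:K\to\mathbb R^D$ be monotone, but neither constant nor a similarity. Then at least one of the following holds:*

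*(a) $K$ is a horseshoe;*

*(b) $K$ is spherical at infinity;*

*(c) $K$ has a pivot, and $f$ multiplies all sufficiently small distances by one positive constant.*

Our main result is the corresponding statement for finite samples, together with a converse.

**Theorem 4 (Uniqueness for finite samples)** *Let $K\subseteq\mathbb R^d$ be a continuum without a pivot.*

1. *If $K$ is neither a horseshoe nor spherical at infinity, ordinal embedding is unique on $K$.*
2. *If $K$ is a horseshoe or strongly spherical at infinity, ordinal embedding is not unique on $K$.*
3. *If $K$ is reduced at infinity, ordinal embedding is unique on $K$ if and only if $K$ is neither a horseshoe nor spherical at infinity.*

In small codimension the criterion is exact without any assumption at infinity.

**Theorem 5 (Planar sets and sets of small codimension)** *Let $d\ge2$. Let $K\subseteq\mathbb R^d$ be a continuum without a pivot that has Hausdorff dimension greater than $d-2$ and lies in no hyperplane. Then ordinal embedding is unique on $K$ if and only if $K$ lies on no sphere. In particular, it is unique on a planar continuum without a pivot if and only if that continuum lies on no line and no circle.*

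The proofs are in Section 4, Section 5 and Appendix B. The theorems give uniqueness, in every embedding dimension, for the following sets:

- The closure of a bounded connected open set in dimension at least two, and every continuum other than a segment that is a finite union of simplices. Each open piece of these sets contains a segment, which rules out pivots and (2).
- The image of a closed ball under an unbounded real analytic map $\mathbb R^j\to\mathbb R^d$, unless it is a horseshoe. Analytic continuation rules out pivots and (2). This covers the Swiss roll and polynomial curves and surfaces in any codimension.
- Arcs of non-circular ellipses, the Koch curve, and tori of revolution in $\mathbb R^3$, by Theorem 5.

**Exception (b) goes beyond spheres.** Consider the closed curve $(\cos t,e^{3it},e^{4it})$ in $\mathbb R^5$. Its squared norm $2+\cos^2t$ is not an affine function of its coordinates, so it lies on no sphere. For $m\ge3$, the polynomials of degree at most $m$ restrict to all trigonometric polynomials of degree at most $4m$. So the curve is strongly spherical at infinity.

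**Exception (c) occurs.** Let $K_\theta\subseteq\mathbb R^4$ consist of the segment $[0,e_1]$ and the arcs
$$x(s)=\tfrac{1-\cos s}{2}(e_1+e_2)+\tfrac{\sin s}{\sqrt2}e_3,\qquad y(t)=e_1+\tfrac{1-\cos t}{2}(e_2-e_1)-\tfrac{\sin t}{\sqrt2}(e_3\cos\theta+e_4\sin\theta),$$
where $s,t\in[0,\pi/2]$. Then $\|x(s)-y(t)\|^2=1+\cos\theta\sin s\sin t$. All other distances are at most $1$ and do not depend on $\theta$. For $0<\theta<\pi/2$, the natural map $K_0\to K_\theta$ is thus isotonic and not a similarity, although neither (a) nor (b) holds.

## 4. Proof of Theorem 3 (the infinite case)

As $K$ is uncountable, there are distinct points whose images are arbitrarily close. Monotonicity then makes $f$ uniformly continuous. So its graph $\Gamma\subseteq\mathbb R^N$, $N=d+D$, is a continuum. Let $\pi_1,\pi_2$ be the projections onto the two factors, and put
$$k_i(x,y)=Q(\pi_ix-\pi_iy),\qquad k=k_1+k_2,\qquad \Phi=(k_1,k_2).$$
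On $\Gamma\times\Gamma$ the values of $k_1$ and $k_2$ never change in opposite directions. Hence $k_1=g(k)$ there, for a $1$-Lipschitz function $g$. In particular, $\Phi$ is a function of $k$ on $\Gamma\times\Gamma$.

For a subcontinuum $X\subseteq\Gamma$ and $x\in X$, let $T_x$ be the set of limits of $(a_n-b_n)/\|a_n-b_n\|$, where $a_n\ne b_n$ tend to $x$ in $X$. These sets are non-empty and compact, and they depend upper semicontinuously on $x$. Let $\mathcal I$ be the ideal of real polynomials vanishing on $X$. Let $\mathcal A$ be the module of real polynomial $1$-forms that annihilate $T_x$ for every $x\in X$.

Both grow when $X$ shrinks. By the ascending chain condition we can fix $X$ such that they are the same for all its subcontinua. Let $Z\subseteq\mathbb C^N$ be the Zariski closure of $X$. Using (F1), we obtain two properties.

- **(P1)** Every subcontinuum and every non-empty open subset of $X$ is Zariski dense in $Z$. Hence $Z$ is irreducible. A polynomial $1$-form that annihilates $T_x$ for all $x$ in a non-empty open subset of $X$ belongs to $\mathcal A$.
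- **(P2)** Let $x\in X$ and let $S$ be dense in an open interval $J$. Then $\{y\in X:k(x,y)\in S\}$ is dense in $\{y\in X:k(x,y)\in J\}$. Indeed, $k(x,\cdot)$ is constant on no subcontinuum of $X$.

The forms in $\mathcal A$ have a common null vector at each point of $X$, so their rank over the function field of $Z$ is less than $N$. Thus there is a real polynomial vector field $v$, not identically zero on $Z$, that they all annihilate on $Z$. Since $dP\in\mathcal A$ for $P\in\mathcal I$, the flow of $v$ preserves $Z$, and $v(x)$ is parallel to the affine hull of $X$ for $x\in X$.

For a function of $(x,y)$, let $\partial_\xi$ and $\partial'_\eta$ denote directional derivatives in the first and second argument. Let $\delta$ and $\delta'$ be the corresponding derivatives along $v$. For a real vector $\xi\neq0$ parallel to the affine hull of $X$,
$$y\mapsto\partial_\xi k(x,y)=2\langle\xi,x-y\rangle\quad\text{is non-zero on a dense open subset of }X. \tag{3}$$
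In particular, $\delta k\ne0$ on a dense open subset of $X\times X$. Put
$$\Omega(S)=\{(x,y)\in X\times X:\ \delta k(x,y)\neq0,\ k(x,y)\in S\},\qquad Lu=\delta u/\delta k.$$
The operator $L$ preserves the ring $\mathcal R$ of real polynomials in $(x,y)$ divided by powers of $\delta k$. The first lemma replaces all smoothness assumptions on $K$.

**Lemma 6 (Functions of the distance can be differentiated)** *Let $S$ be dense in an open interval $J\subseteq(0,\operatorname{diam}^2X)$. Let $u\in\mathcal R$ satisfy $u=G(k)$ on $\Omega(S)$ for some $G:S\to\mathbb R$. Then $G$ extends to a Lipschitz function on an open interval $J'\subseteq J$, and $u=G(k)$ on $\Omega(J')$. Moreover, $Lu=G'(k)$ on $\Omega(S')$, where $S'$ is the set of points of $J'$ at which $G$ is differentiable.*

**Proof** Pick $(x,y_0)\in\Omega(J)$. Choose $x_n\to x$ in $X$ with $\varepsilon_n=\|x_n-x\|>0$ and $(x_n-x)/\varepsilon_n\to\xi_0$. By (3) there is a non-empty open $Y\subseteq X$ such that $\{x\}\times\overline Y\subseteq\Omega(J)$ and $\partial_{\xi_0}k(x,\cdot)$ has a constant sign $\sigma\in\{\pm1\}$ on $\overline Y$. The set $k(x,Y)$ contains an open interval $J'$. Since $\overline Y$ is compact and $u(x,\cdot)$ is continuous on it, $G$ is continuous on $S\cap J'$.

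There are constants $c_1,c_2>0$ such that, for large $n$ and all $y\in Y$, we have $(x_n,y)\in\Omega(J)$ and
$$c_1\varepsilon_n<\sigma\big(k(x_n,y)-k(x,y)\big)<c_2\varepsilon_n,\qquad |u(x_n,y)-u(x,y)|<c_2\varepsilon_n.$$
Given $t\in S\cap J'$, choose $y\in Y$ with $k(x,y)=t$. By (P2) there is $\tilde y$ arbitrarily close to $y$ with $\tilde t=k(x_n,\tilde y)\in S$. So we can step from $t$ to some $\tilde t\in S$ with
$$c_1\varepsilon_n<\sigma(\tilde t-t)<c_2\varepsilon_n,\qquad |G(\tilde t)-G(t)|\le(c_2/c_1)|\tilde t-t|.$$
Given two points of $S\cap J'$, step from one towards the other until the remaining distance is at most $c_2\varepsilon_n$. Letting $n\to\infty$ and using continuity shows that $G$ is Lipschitz on $S\cap J'$. Its extension satisfies $u=G(k)$ on $\Omega(J')$ by (P2).

Difference quotients along $x_n$ give $G'(k(x,y))=\partial_{\xi_0}u(x,y)/\partial_{\xi_0}k(x,y)$ whenever $y\in\overline Y$ and $k(x,y)\in S'$. By compactness again, $G'$ is continuous on $S'$. As $G$ is the integral of $G'$, it follows that $(G(s)-G(\tilde s))/(s-\tilde s)\to G'(t)$ when $s,\tilde s\to t\in S'$. Therefore, at $(a,b)\in\Omega(S')$ and for all $\xi\in T_a$, $\eta\in T_b$,
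$$\partial_\xi u=G'(k)\,\partial_\xi k,\qquad \partial'_\eta u=G'(k)\,\partial'_\eta k. \tag{4}$$
Eliminating $G'$ gives
$$\partial_\xi u\;\partial'_\eta k=\partial'_\eta u\;\partial_\xi k. \tag{5}$$

Now let $(a,b)\in\Omega(J')$, where $b$ is a point of continuity of $y\mapsto T_y$. Approximating $b$ by (P2) shows that (5) still holds. For fixed $b$ and $\eta$, equation (5) with denominators cleared says that a polynomial $1$-form annihilates $T_a$ for an open set of $a$. By (P1) this form annihilates $v$, so $Lu\cdot\partial'_\eta k=\partial'_\eta u$ at $(a,b)$. If also $k(a,b)\in S'$ and $\partial'_\eta k(a,b)\ne0$, then (4) gives $Lu=G'(k)$. Such pairs are dense in $\Omega(J')$ by (F2), (P2) and (3). Continuity of $G'$ on $S'$ finishes the proof. ∎

**Lemma 7 (Monotone implies analytic on an interval)** *The function $g$ is real analytic on some open interval $J\subseteq(0,\operatorname{diam}^2X)$, and $L^jk_1=g^{(j)}(k)$ on $\Omega(J)$ for all $j\geq 0$. Moreover,*
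$$\delta k_1\cdot\delta'k=\delta'k_1\cdot\delta k\quad\text{on }Z\times Z. \tag{6}$$

**Proof** Apply Lemma 6 successively to $k_1,Lk_1,\dots$. For each $n$, every interval then has a subinterval on which $g$ is $C^n$ and the first identity holds for $j\le n$.

For $n\ge2N$ the rational functions $k,k_1,\dots,L^nk_1$ are algebraically dependent. So $P(t,g,\dots,g^{(r)})=0$ on some interval, for a polynomial $P\ne0$. Among all such equations on subintervals, choose one of least order $r$ and then of least degree in the last variable. Its derivative in that variable is non-zero somewhere along $g$. Near such a point $g^{(r)}$ is an analytic function of $t,g,\dots,g^{(r-1)}$. Hence $g$ is analytic on an interval $J$.

For each $j$ the first identity holds over a dense open subset of $J$, and so on $\Omega(J)$ by (P2). The case $j=1$ and symmetry give (6) on a non-empty open subset of $X\times X$. By (P1) it holds on $Z\times Z$. ∎

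**Case 1: $k_1$ and $k_2$ are algebraically independent on $Z\times Z$.** Let $Z^\circ$ be the Zariski open set of smooth points $y\in Z$ for which $\Phi(\cdot,y):Z\to\mathbb C^2$ is dominant. It contains every $y\in X$ that is a smooth point of $Z$. Indeed, $\Phi(X\times\{y\})$ contains the values of $\Phi$ on all sufficiently close pairs in $X$, and these pairs are Zariski dense in $Z\times Z$.

**Lemma 8 (Independence excludes folds)** *Let $M\subseteq Z$ be a connected, locally closed complex submanifold that is Zariski dense in $Z$. Let $\xi$ be a unit tangent vector of $M$ at $x_0$, and let $y_0\in Z^\circ$. Suppose $w$ is holomorphic on a neighborhood of $(x_0,y_0)$ in $M\times Z$, on which*
$$w(x,y)=w(\tilde x,y)\ \Rightarrow\ \Phi(x,y)=\Phi(\tilde x,y).$$
*If $\partial_\xi w(x_0,\cdot)$ vanishes at $y_0$, it vanishes identically near $y_0$.*

**Proof** Let $n=\dim Z$ and $y\in Z^\circ$. The fiber of $\Phi(\cdot,y)$ through $x$ has dimension at most $n-1$, and it has dimension $n-2$ for $x$ outside a proper subvariety. So the pairs $(x,\tilde x)$ in a common fiber form a set of dimension at most $2n-2$. Hence
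$$E=\{(x,\tilde x,y)\in Z\times Z\times Z^\circ:\ \Phi(x,y)=\Phi(\tilde x,y)\}$$
has dimension at most $3n-2$. For $(x,\tilde x)$ outside a proper subvariety of $Z\times Z$, the slice $E_{x,\tilde x}\subseteq Z^\circ$ therefore has dimension at most $n-2$.

Suppose the conclusion fails. Take distinct $x,\tilde x\in M$ close to $x_0$, with $(x-\tilde x)/\|x-\tilde x\|$ close to $\xi$. Near $y_0$, the function $(w(x,\cdot)-w(\tilde x,\cdot))/\|x-\tilde x\|$ is uniformly close to $\partial_\xi w(x_0,\cdot)$. By Hurwitz's theorem it has a zero, so $\dim E_{x,\tilde x}\ge n-1$. These pairs contain a non-empty open subset of $M\times M$, which is Zariski dense in $Z\times Z$. This is a contradiction. ∎

**Proposition 9 (Independence implies a helical piece)** *In Case 1, $X$ contains an arc of a helix.*

**Proof** *Step 1: $X$ contains a trajectory of $v$.* Let $J$ be as in Lemma 7. Choose an open ball $B\subseteq\mathbb R^N$ meeting $X$ and a non-empty open $Y\subseteq X$ such that $k\in J$ and $\delta k\ne0$ on $B\times Y$. Call a connected real analytic submanifold $M\subseteq B$ *admissible* if it lies in $Z$, contains a subcontinuum of $X$, and satisfies $k_1=g(k)$ on $M\times Y$.

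Admissible manifolds exist. Take a connected analytic submanifold $M\subseteq B$ of least dimension that contains a subcontinuum $X'$ of $X$. We may assume it has a single chart. Suppose a non-zero analytic function on $M$ vanished on $X'$. Then one of its partial derivatives, possibly of order zero, would vanish on $X'$ and have non-zero gradient at a point of $X'$. Its zero set would contradict minimality, by (F1). So analytic identities extend from $X'$ to $M$, and $M$ is admissible.

Every admissible $M$ has dimension one. The differentials of $k(\cdot,y)$ and $k_1(\cdot,y)$ along $M$ are linearly dependent for $y\in Y$. By (P1) this holds for all $y\in Z$, and it persists on a local complexification of $M$ at a point $x_0$. By (3), choose $y_0\in X\cap Z^\circ$ such that $k(\cdot,y_0)$ has non-zero differential along $M$ at $x_0$. For $y$ near $y_0$ we can use $k(\cdot,y)$ as one coordinate on the complexification, and $k_1(\cdot,y)$ depends on this coordinate only. So Lemma 8 applies with $w=k$. If $\dim M\ge2$, some real unit tangent vector has $\partial_\xi k(x_0,y_0)=0$, and Lemma 8 contradicts (3).

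Thus $X$ contains an admissible open arc $M$, and we may assume $v\ne0$ on it. The functions $e_j=L^jk_1-g^{(j)}(k)$ satisfy $\delta e_j=e_{j+1}\,\delta k$ and vanish on $M\times Y$. So all $\delta^je_0$ vanish there, and $e_0$ stays zero when $x$ is moved by the flow of $v$. If $v$ were somewhere transversal to $M$, the flow would sweep out an admissible surface. Hence $M$ is a trajectory of $v$. It is Zariski dense in $Z$ by (P1).

*Step 2: $\rho=\delta k/\delta'k$ is a product.* Suppose a component $P$ of the divisor of $\rho$, on the smooth part of $Z\times Z$, projects dominantly onto both factors. As $\rho(y,x)=1/\rho(x,y)$, we may assume that $\rho$ vanishes along $P$.

For each $j$, take a basis of the polynomial functions on $Z$ of degree at most $j$ and form its Wronskian along $v$. This polynomial does not vanish identically on the dense trajectory $M$. If none of these Wronskians vanishes at a point, the trajectory through that point is Zariski dense. Avoiding countably many proper subvarieties of $P$, we can therefore choose $(x_0,y_0)\in P$ such that

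- $\rho$ is regular at $(x_0,y_0)$, and $\rho(x_0,\cdot)$ is not identically zero;
- $y_0\in Z^\circ$, and the local complex trajectory $s\mapsto e^{sv}x_0$ is Zariski dense in $Z$.

For $(s,y)$ near $(0,y_0)$, solve
$$\theta'(t)=-\rho\big(e^{tv}x_0,\,e^{\theta(t)v}y\big),\qquad\theta(s)=0,$$
and put $w(s,y)=\theta(0)$. By (6) we have $\delta\Phi=\rho\,\delta'\Phi$, so $\Phi(e^{tv}x_0,e^{\theta(t)v}y)$ does not depend on $t$. Therefore
$$\Phi(e^{sv}x_0,y)=\Phi\big(x_0,e^{w(s,y)v}y\big),\qquad \partial_sw(0,y)=\rho(x_0,y).$$
This contradicts Lemma 8. So $\rho$ has neither zeros nor poles on $Z'\times Z'$ for a dense Zariski open $Z'\subseteq Z$. By (F3), $\rho=\alpha(x)\beta(y)$.

*Step 3.* Parametrize a subarc of $M\cap Z'$ by $\gamma$ with $\gamma'=v(\gamma)$, and regard $k,\alpha,\beta$ as functions of the parameters. Then $\partial_sk/\partial_tk=\alpha(s)\beta(t)$, and the left side tends to $-1$ as $t\to s$. Hence $\beta=-1/\alpha$, and after rescaling $\alpha$ is real. In the new parameter $\int\alpha\,ds$ we have $\partial_sk+\partial_tk=0$. By Lemma A, $\gamma$ is an arc of a helix. ∎

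**Proposition 10 (A helical piece implies a horseshoe)** *In Case 1, $K$ is a horseshoe.*

**Proof** Extend the arc to a helix $\gamma:\mathbb R\to\mathbb R^N$. As $\Phi$ is a function of $k$ on the arc, analyticity gives $k_i(\gamma(s),\gamma(t))=\psi_i(s-t)$ for all $s,t$. The $\psi_i$ are even exponential polynomials. They are algebraically independent because the arc is Zariski dense in $Z$. Put $\psi=\psi_1+\psi_2$.

If $\gamma$ maps an interval of length $\ell$ into $\Gamma$, then $\psi$ is strictly increasing on $[0,\ell]$. Otherwise $\psi\circ\tau=\psi$ for a decreasing analytic map $\tau$ between subintervals of $(0,\ell)$. Then $\psi_i\circ\tau=\psi_i$, and Lemma B gives $\tau(t)=b-at$ with $a,b>0$. The identities extend to $\mathbb R$, and Taylor expansion at the fixed point of $\tau$ gives $a=1$. So both $\psi_i$ have period $b$. They are then Laurent polynomials in $e^{2\pi it/b}$, contrary to independence.

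Let $I$ be the maximal parameter interval that contains the original one and is mapped into $\Gamma$. It is bounded, since otherwise $\Gamma$ would contain infinitely many points at mutual distance at least $\sqrt{\psi(1)}$. So $I$ is compact. The immersion $\gamma$ is injective on $I$, and hence on $I_\varepsilon=I+[-\varepsilon,\varepsilon]$ for small $\varepsilon>0$.

Let $y\in\Gamma$ have squared distance less than $\psi(\varepsilon)$ from $\gamma(I)$. For small $\varepsilon$, the function $k(\gamma(\cdot),y)$ is not constant. So on some subinterval of $I$ the function $\tau(s)=\psi^{-1}(k(\gamma(s),y))\in(0,\varepsilon)$ is analytic and not constant. Moreover $k_i(\gamma(s),y)=\psi_i(\tau(s))$. By Lemma B, $\tau(s)=a(s-s_0)$ with real $a\ne0$ and $s_0$. Thus $k(\gamma(s),y)=\psi(a(s-s_0))$ for all real $s$. This gives $y=\gamma(s_0)$, then $|a|=1$, and finally $s_0\in I_\varepsilon$.

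A neighborhood of $\gamma(I)$ in $\Gamma$ therefore lies in the arc $\gamma(I_\varepsilon)$. If $\Gamma\ne\gamma(I)$, then (F1) yields a larger subarc inside $\Gamma$, contrary to maximality. So $K=\pi_1\gamma(I)$, and $\pi_1\gamma$ is a helix by Lemma A. The function $\psi_1=g(\psi)$ is non-decreasing on $[0,|I|]$, analytic and not constant. Hence it is strictly increasing there. ∎

**Case 2: $k_1$ and $k_2$ are algebraically dependent on $Z\times Z$.** The Zariski closure of $\Phi(X\times X)$ is now an irreducible curve $C\subseteq\mathbb C^2$ that is invariant under conjugation. As $\Phi$ is a function of $k$,
$$\Phi(x,y)\in C\quad\text{for all }x,y\in\Gamma\text{ with }\|x-y\|\le\operatorname{diam}X. \tag{7}$$

**Lemma 11 (Algebraic implies polynomial)** *The normalization of $C$ is the affine line. Thus $C=\{(p_1(\tau),p_2(\tau)):\tau\in\mathbb C\}$ for polynomials $p_1,p_2$, and this parametrization is injective outside a finite set.*

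**Proof** Let $Z_{\rm reg}$ be the smooth part of $Z$. The map $\Phi$ lifts to a non-constant morphism $\kappa$ from $Z_{\rm reg}\times Z_{\rm reg}$ to the normalization $\tilde C$. This lift is symmetric. It is constant on the diagonal, which it maps into the finite fiber over $(0,0)$.

For a loop $c$ in $Z_{\rm reg}$ based at $y$, the loop $(c,c)$ is homologous to $(c,y)+(y,c)$. Hence $2\kappa_*(c,y)=0$, and $\kappa$ induces the zero map on $H_1(\cdot\,;\mathbb Q)$. But a non-constant morphism to a smooth curve is surjective on $H_1(\cdot\,;\mathbb Q)$, since its restriction to a suitable curve is a finite covering of a cofinite set. So $H_1(\tilde C;\mathbb Q)=0$. The only smooth irreducible affine curve with this property is the line. ∎

**Proposition 12 (A curved diagram implies spherical at infinity)** *If $C$ is not a line, then $|Q(z)|=O(1+\|z\|)$ on the Zariski closure $V$ of $K$, and $K$ is spherical at infinity.*

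**Proof** Cover $\Gamma$ by finitely many subsets of diameter at most $\operatorname{diam}X$. Let $W$ be an irreducible component of the Zariski closure of one of them. Real points are Zariski dense in $W$, and $\Phi(W\times W)\subseteq C$ by (7). The Euclidean closures of the finitely many sets $\pi_1W$ are algebraic and cover $V$. So it suffices to prove the bound on $\pi_1W$.

After a real translation we have $0\in W$. Let $Y\subseteq W$ be a compact connected set that contains $0$ and has the same linear span $E$ as $W$.

Consider a real combination $h=\alpha k_1+\beta k_2$ with $(\alpha,\beta)\neq0$. Its *degree* $e=\deg(\alpha p_1+\beta p_2)$ is at least one, as $C$ is not a line. Write $h(x,y)=B(x-y,x-y)$ with a real symmetric bilinear form $B$, and put $|z|_h=\max_{y\in Y}|B(z,y)|$. The kernel of this seminorm on $E$ is the radical of $B|_E$, which is invariant under conjugation. Hence, up to constants independent of $z\in W$,
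$$|h(z,0)|+|h(z,\bar z)|\lesssim|z|_h^2. \tag{8}$$

Suppose that $|Q(\pi_1z)|/(1+\|\pi_1z\|)\to\infty$ along a sequence of points $z\in W$. Then $k_1(z,y)=Q(\pi_1z)(1+o(1))$ uniformly in $y\in Y$. Far out in the sequence, $\Phi(z,y)$ has a unique parameter $\kappa(z,y)$, which is continuous in $y$. Put
$$A=\kappa(z,0),\qquad b=\max_{y\in Y}|\kappa(z,y)-A|.$$
We have $|A|\to\infty$, and $(\kappa(z,y)/A)^{\deg p_1}\to1$ uniformly. Since $Y$ is connected, $b=o(|A|)$. It follows that $\max_Y|h(z,y)-h(z,0)|\asymp|A|^{e-1}b$. The left side is $2|z|_h+O(1)$, and $|z|_h\to\infty$ by (8). So
$$|z|_h\asymp|A|^{e-1}b. \tag{9}$$

Let $\tau$ be any parameter of $\Phi(z,\bar z)$ and let $H=\max(|A|,|\tau|)$. By (8), $H^e\lesssim|z|_h^2$. Choose $i$ such that $m=\deg p_i$ is maximal. For $k_i$, positivity gives the opposite estimate:
$$|z|_{k_i}^2\lesssim2\|\pi_iz\|^2=2\operatorname{Re}k_i(z,0)-k_i(z,\bar z)\lesssim H^m.$$
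There is a real combination $h$ of degree $e<m$. This is clear if $\deg p_1\neq\deg p_2$. Otherwise the ratio of the leading coefficients is the unique asymptotic slope of $C$, which is real. Applying (9) to $k_i$ and to this $h$, we find
$$(|A|^{m-1}b)^e\lesssim H^{me/2}\lesssim(|A|^{e-1}b)^m.$$
So $|A|^{m-e}\lesssim b^{m-e}$, contrary to $b=o(|A|)$. This proves the bound.

The bound shows that the closure of $\{(1:z:Q(z)):z\in V\}$ in $\mathbb P^{d+1}$ avoids $(0:\dots:0:1)$. Some homogeneous polynomial vanishes on this closure and equals $1$ at $(0,\dots,0,1)$. Its real part gives (2). ∎

**Lemma 13 (Local implies global if there is no pivot)** *In Case 2, if $K$ has no pivot, then $\Phi(\Gamma\times\Gamma)\subseteq C$.*

**Proof** Let $P$ be an equation of $C$. Let $T\le\operatorname{diam}\Gamma$ be maximal such that $P\circ\Phi$ vanishes on all pairs in $\Gamma$ at distance at most $T$. By (7), $T>0$. Suppose $T<\operatorname{diam}\Gamma$.

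Choose a non-empty open $U\subseteq\Gamma$ of diameter less than $T$ such that $U_T=\{y\in\Gamma:\operatorname{dist}(y,U)<T\}$ is not all of $\Gamma$. Shrink $U$ until all its non-empty open subsets have the same Zariski closure. For $y\in U_T$, the polynomial $P(\Phi(\cdot,y))$ vanishes on such a subset and hence on $U$. So $P\circ\Phi=0$ on $U\times\overline{U_T}$.

By (F1), a continuum $Y\subseteq\overline{U_T}$ joins a point of $U$ to a point $y^*\notin U_T$. Some $x\in U$ has $\|x-y^*\|>T$, for otherwise $\pi_1y^*$ would be a pivot. The distances from $x$ to points of $Y$ cover $[T,\|x-y^*\|]$. Since $\Phi$ depends only on the distance, $T$ was not maximal. ∎

**Proof of Theorem 3** Case 1 gives (a) by Proposition 10. In Case 2, if $C$ is not a line, Proposition 12 gives (b). If $C$ is a line, it has the form $k_2=\lambda k_1$ with $\lambda\ge0$, because $\Gamma$ is a graph. By (7) and uniform continuity, $f$ multiplies all small distances by $\sqrt\lambda$. We have $\lambda>0$ since $f$ is not constant. If $K$ had no pivot, $f$ would be a similarity by Lemma 13. So (c) holds. ∎

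## 5. Proof of Theorem 4 (the finite case)

**Proof of Part 1** We follow the compactness argument of Arias-Castro (2017). Given $\eta>0$, choose $M$ so large that among any $M$ points of the ball containing all images, two are less than $\eta$ apart. Fix $M$ distinct points of the sequence, and let $r>0$ be their least distance. For large $n$, isotony gives
$$\|x_i-x_j\|<r\ \Rightarrow\ \|\varphi_n(x_i)-\varphi_n(x_j)\|<\eta\qquad(i,j\le n). \tag{10}$$
Every subsequence of $(\varphi_n)$ has a further subsequence that converges at each $x_i$. By (10) the limit extends to a continuous $f:K\to\mathbb R^D$, and $\max_{i\le n}\|\varphi_n(x_i)-f(x_i)\|\to0$ along that subsequence. The function $f$ is monotone, so it is constant or a similarity by Theorem 3. In both cases it is a uniform limit on $K$ of similarities $\mathbb R^d\to\mathbb R^D$. As the first subsequence was arbitrary, (1) follows. ∎

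For the converse we show that a Taylor polynomial of a wide Gaussian kernel stays positive semidefinite on $K$. Let $\mathcal P_n$ be the space of real polynomials on $\mathbb R^d$ of degree at most $n$. Let $\mathcal W_n\supseteq\mathcal P_n$ be the span of all $Q^aP$ with $a+\deg P\le n$. Write $E_n(t)=\sum_{j\le n}t^j/j!$.

**Lemma 14 (Strongly spherical at infinity implies ambiguous)** *Let $K$ be strongly spherical at infinity. For some $n\ge2$ and all small $\varepsilon>0$, there is a polynomial map $f$ into a Euclidean space with*
$$\|f(x)-f(y)\|^2=2-2E_n\big(-\tfrac12\varepsilon^2\|x-y\|^2\big),\qquad x,y\in K. \tag{11}$$

**Proof** Let bars denote restriction to $K$. The inclusion $Q\bar{\mathcal P}_m\subseteq\bar{\mathcal P}_{m+1}$ persists for larger $m$. So $\bar{\mathcal P}_j\bar{\mathcal W}_n\subseteq\bar{\mathcal P}_{j+n}$ for all $j\ge m$. The graded ring $R=\bigoplus_n\bar{\mathcal P}_ns^n$ is Noetherian, and the $R$-module $R'=\bigoplus_n\bar{\mathcal W}_ns^n$ satisfies $s^mR'\subseteq R$. Hence $R'$ is generated in degrees at most some $n_0$. For $n\ge n_0+m$ it follows that $\bar{\mathcal W}_n=\bar{\mathcal P}_n$. Fix such an $n\ge2$.

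Let $u$ be the vector of monomials of degree at most $n$. Complete it to a basis of $\mathcal W_n$ by a vector $u^+$ of homogeneous polynomials of degree greater than $n$. The kernel $E_n(-\frac12\|x-y\|^2)$ lies in $\mathcal W_n\otimes\mathcal W_n$, so it is given by a symmetric matrix in the basis $(u,u^+)$. Let $H$ be the block belonging to $u$.

The kernel differs only in terms of total degree above $2n$ from
$$e^{-\|x-y\|^2/2}=\sum_\alpha\frac1{\alpha!}\big(x^\alpha e^{-\|x\|^2/2}\big)\big(y^\alpha e^{-\|y\|^2/2}\big).$$
Thus $H=\sum_{|\alpha|\le n}c_\alpha c_\alpha^\top/\alpha!$, where $c_\alpha$ lists the Taylor coefficients of $x^\alpha e^{-\|x\|^2/2}$ up to degree $n$. These vectors form a triangular basis, so $H$ is positive definite.

On $K$, each entry of $u^+$ is a linear combination of the entries of $u$. By homogeneity, $u^+(\varepsilon x)=M_\varepsilon u(\varepsilon x)$ on $K$, with a matrix $M_\varepsilon=O(\varepsilon)$. So on $K\times K$,
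$$E_n\big(-\tfrac12\varepsilon^2\|x-y\|^2\big)=u(\varepsilon x)^\top H_\varepsilon\,u(\varepsilon y),$$
where $H_\varepsilon=H+O(\varepsilon)$ is symmetric. For small $\varepsilon$ it is positive definite, and $f(x)=H_\varepsilon^{1/2}u(\varepsilon x)$ satisfies (11). ∎

**Proof of Parts 2 and 3** For Part 2 it suffices to find an isotonic function on $K$ that is not a similarity, since its restrictions violate (1). We can append zero coordinates to ensure $D\ge d$. On a horseshoe, take $\gamma(t)\mapsto t$, unless $K$ is a segment, which we bend into a semicircle. If $K$ is strongly spherical at infinity, use Lemma 14. For small $\varepsilon$, the right side of (11) is a strictly increasing, non-linear function of $\|x-y\|^2$ on $[0,\operatorname{diam}^2K]$.

For Part 3, suppose $K$ is reduced at infinity and satisfies (2). Then $Q^n$ is the leading form of a polynomial vanishing on $K$. By reducedness, so is $QP$ for every form $P\neq0$ of some large degree $m$. Hence $K$ is strongly spherical at infinity, and Parts 1 and 2 give the equivalence. ∎

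## 6. Discussion

For connected data, the order of the distances determines the shape outside an explicit list of exceptions, whatever the intrinsic dimension and the embedding dimension. Three questions remain open.

1. We have no exact criterion for sets of higher codimension that satisfy (2) but are not reduced at infinity. The torus shows that (2) alone does not force ambiguity. For sets with a pivot, outside (a) and (b), we recover only the small distances.
2. We use comparisons between arbitrary pairs of distances. We do not know whether the same list of exceptions holds for triple comparisons.
3. The argument gives no error rate. Quantitative bounds must deteriorate as $K$ approaches an ambiguous set.

## Appendix A. Additional lemmas

The first lemma is a local form of a fact going back to von Neumann and Schoenberg (1941).

**Lemma A (Recognizing a helix)** *A non-constant smooth curve $\gamma$ for which $\|\gamma(s)-\gamma(t)\|$ depends only on $s-t$ is an arc of a helix.*

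**Proof** Differentiating the squared distance shows that $\langle\gamma'(s),\gamma'(t)\rangle$ depends only on $s-t$. So $\langle\gamma''(s),\gamma'(t)\rangle=-\langle\gamma'(s),\gamma''(t)\rangle$. The vectors $\gamma''(s)$ lie in the span of the $\gamma'(t)$. The identity therefore shows that $\gamma'(s)\mapsto\gamma''(s)$ extends to a well-defined skew-symmetric linear map on this span. Extend it by zero on the orthogonal complement. ∎

An *exponential polynomial* is a finite sum of terms $ct^je^{\lambda t}$ with $c,\lambda\in\mathbb C$. We use the following theorem of Ax (1971). If analytic functions $y_1,\dots,y_n$ of one variable, $n\ge1$, are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**Lemma B (Reparametrizations are affine)** *Let $\psi_1,\psi_2$ be algebraically independent exponential polynomials. Let $\tau$ be a non-constant analytic function on an interval such that $\psi_1\circ\tau$ and $\psi_2\circ\tau$ are exponential polynomials. Then $\tau$ is affine.*

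**Proof** Let $\lambda_1,\dots,\lambda_r$ be a basis of the group generated by the exponents of the $\psi_i$. Let $\mu_1,\dots,\mu_{r'}$ be such a basis for the $\psi_i\circ\tau$. The fields
$$\mathbb C(\tau,e^{\lambda_1\tau},\dots,e^{\lambda_r\tau})\quad\text{and}\quad\mathbb C(s,e^{\mu_1s},\dots,e^{\mu_{r'}s})$$
have transcendence degrees at most $r+1$ and $r'+1$. Both contain the two independent functions $\psi_i\circ\tau$. So their compositum has transcendence degree at most $r+r'$. If $\tau$ is not affine, the functions $\lambda_j\tau$ and $\mu_js$ are $\mathbb Q$-linearly independent modulo constants. This contradicts Ax's theorem. ∎

## Appendix B. Proof of Theorem 5

Subsets of spheres and segments are covered by Part 2 of Theorem 4. For the converse, suppose uniqueness fails on a set $K$ as in the first statement. The proof of Part 1 yields a monotone $f$ that is neither constant nor a similarity. If $K$ is a horseshoe, then $d=2$ and $K$ is a circular arc.

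Otherwise we are in Case 2, and $C$ is not a line by Lemma 13. Let $\hat\Gamma$ and $V$ be the Zariski closures of $\Gamma$ and $K$. Then $\Phi(\hat\Gamma\times\hat\Gamma)\subseteq C$, Proposition 12 applies, and $\dim V=d-1$.

The projection $\pi_1:\hat\Gamma\to V$ is proper, and hence finite. Indeed, a bound on $\pi_1z$ bounds $k_1(z,y)$ for $y\in\Gamma$. This bounds $k_2(z,y)$ by Lemma 11, and the values $k(z,y)$ bound $z$.

**Step 1: $\deg p_1=1$, unless $K$ lies on a circle.** Suppose $m=\deg p_1\ge2$.

*Case $d\ge3$.* Take a component $W$ of $\hat\Gamma$ of dimension $d-1$, and lift $\Phi$ to $\kappa:W_{\rm reg}\times W_{\rm reg}\to\mathbb C$. Let $p_1'(a)=0$. Some component $P$ of $\{\kappa=a\}$ dominates both factors. Otherwise $\kappa-a=\alpha(x)\beta(y)$ by (F3), and a symmetric product that is constant on the diagonal is constant.

The differential of $k_1=p_1(\kappa)$ vanishes on $P$. For generic $x$, the point $\pi_1y$ thus lies on the normal line of $V$ at $\pi_1x$, at squared distance $p_1(a)$. The form $Q$ is non-zero on the generic normal direction, since real points are Zariski dense. This leaves finitely many $y$. So $2d-3=\dim P\le d-1$, which is false.

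*Case $d=2$.* All components of $V$ are curves, as $K$ has no isolated points. Their real equations divide (2), so their leading forms are powers of $Q$. Hence they have even degree, and those of degree two are circles. If $V$ is not a single circle, connectedness of $K$ lets us choose components $V_1,V_2$ such that either

(i) they are circles with different centers, or

(ii) $V_1=V_2$ has degree at least four.

Let $W_i$ be the normalization of a component of $\hat\Gamma$ over $V_i$, with $W_1=W_2$ in case (ii). Let $\nu$ be the degree of $W_1\to V_1$. Lift $\Phi$ to $\kappa:W_1\times W_2\to\mathbb C$, and let $y\in W_2$ be generic.

The differences $k_1(\cdot,y)-k_1(\cdot,\tilde y)$ span the linear functions of $\pi_1x$ modulo constants. So $k_1(\cdot,y)$ has a pole at each point at infinity of $W_1$, and its degree is at least $\nu\deg V_1$. Consequently, counting multiplicities,
$$p_1'(\kappa(\cdot,y))\text{ has at least }\tfrac{m-1}{m}\,\nu\deg V_1\ge\tfrac{\nu}{2}\deg V_1\text{ zeros in }W_1. \tag{12}$$
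Each is a zero of $d_xk_1$ of at least the same order. As $y$ varies in a small generic disc, each zero $x(y)$ is holomorphic and $k_1(x(y),y)$ is constant. If $x(y)$ is constant, then $V_2$ is a circle with center $\pi_1x$. If it moves, the chord from $\pi_1x$ to $\pi_1y$ is normal to both curves.

In case (i) no zero moves, because a common normal passes through both centers. So all zeros lie over the center of $V_2$. At such a point, $d_xk_1$ vanishes to the order of the ramification index of $W_1\to V_1$ minus one. These orders add up to less than $\nu$, contrary to (12).

In case (ii) all zeros move. They satisfy $\pi_1x=\pi_1y+\lambda\,\mathbf n(\pi_1y)$ with constant $\lambda$, where $\mathbf n$ is a local normal with $Q(\mathbf n)=1$. Let $\Lambda$ be the finite set of all $\lambda\in\mathbb C$ for which the parallel curve $z+\lambda\mathbf n(z)$ lies in $V_1$. By analytic continuation, $\Lambda$ is the same up to sign on all generic pieces of $V_1$. Parallel curves share their normals, so $\Lambda-\lambda=\pm\Lambda$ for $\lambda\in\Lambda$. Taking means shows that $\lambda$ is zero or twice the mean of $\Lambda$. So the zeros are among at most $2\nu$ points, one of which is $y$.

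Each zero is simple. To see this, differentiate $\partial_xk_1(x(y),y)=0$ in $y$. The mixed derivative is non-zero because the two tangents are parallel, and hence $\partial_x^2k_1\ne0$. Finally, $x=y$ is not a zero. There $d_x\kappa=0$, since $\kappa$ is symmetric and constant on the diagonal, while $d_xk_1=p_1'(\kappa)\,d_x\kappa$ vanishes only simply. This leaves at most $2\nu-1$ zeros, contrary to (12).

**Step 2: if $\deg p_1=1$, then $K$ lies on a sphere.** Now $\|f(x)-f(y)\|^2=G(Q(x-y))$ on $K$, for a real polynomial $G$ of degree $m\ge2$.

Let $\mu$ be a finitely supported signed measure on $K$ that annihilates $\mathcal P_m$. Each monomial of $G(Q(x-y))$ has degree at most $m$ in $x$ or in $y$. Therefore
$$\Big\|\int f\,d\mu\Big\|^2=-\frac12\iint G(Q(x-y))\,d\mu(x)\,d\mu(y)=0.$$
So the coordinates of $f$ agree on $K$ with elements of $\mathcal P_m$. For distinct $y,\tilde y\in K$ there is thus $R\in\mathcal P_m$ such that
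$$H(x)=G(Q(x-y))-G(Q(x-\tilde y))-R(x)$$
vanishes on $K$.

The spaces $\mathcal W_n$ are the filtration by degree of $\mathbb R[x]=\mathbb R[x,a]/(Q-a)$. The associated graded ring is the domain $\mathbb R[x,a]/(Q)$. Write $[P]$ for the top-degree class of a polynomial $P\neq0$, so that $[P\tilde P]=[P][\tilde P]$. For $\xi\in\mathbb C^d$ with $Q(\xi)=0$,
$$[H](\xi,a)=c\big((a-2\langle\xi,y\rangle)^m-(a-2\langle\xi,\tilde y\rangle)^m\big)-R_m(\xi). \tag{13}$$
Here $c$ is the leading coefficient of $G$, and $R_m$ is the part of $R$ of degree $m$.

Let $F$ be the real equation of a component of $V$ of dimension $d-1$, and write $H=F\tilde H$. The class of equation (2) is monic in $a$, and $F$ divides that equation. So, after scaling, $[F]$ is monic in $a$ of some degree $r\ge1$. If $r=1$, then $\{F=0\}$ is a sphere.

Suppose that $K$ lies on no sphere. We claim that there are $\xi\ne0$ with $Q(\xi)=0$ and numbers $a_1,a_2$, all independent of $y,\tilde y$, such that $(a-a_1)(a-a_2)$ divides (13).

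- If $r\ge2$, take any such $\xi$ and two roots of $[F](\xi,\cdot)$, counted with multiplicity.
- If $r=1$, the set $K\setminus\{F=0\}$ is infinite, and $\tilde H$ vanishes on its Zariski closure. By Proposition 12, this closure contains a sequence $z\to\infty$ along which $(z,Q(z))/\|z\|$ converges to some $(\xi,a_2)$. Then $Q(\xi)=0$ and $[\tilde H](\xi,a_2)=0$. Let $a_1$ be the root of $[F](\xi,\cdot)$.

The divided difference of (13) at $a_1,a_2$ therefore vanishes. This means that $\Delta(\langle\xi,y\rangle)=\Delta(\langle\xi,\tilde y\rangle)$ for all $y,\tilde y\in K$, where
$$\Delta(t)=\sum_{i+j=m-1}(a_1-2t)^i(a_2-2t)^j$$
has degree $m-1\ge1$. So $\langle\xi,\cdot\rangle$ takes finitely many values on the connected set $K$ and is constant there. Then $K$ lies in a hyperplane, contrary to the assumption. ∎
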